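\documentclass[letterpaper,journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}{Remark}[section]
\def\SC{{\rm SC}}
\def\LP{{\rm LP}}
\def\OPT{{\rm OPT}}
\def\Ebb{\mathbb{E}}
\def\Pbb{\mathbb{P}}
\def\Hbb{\mathbb{H}}
\def\Ibb{\mathbb{I}}
\def\Pbf{\mathbf{P}}
\def\shat{\widehat s}
\def\Shat{\widehat S}
\DeclareMathOperator{\artanh}{artanh}

\title{Exact Optimality of Uncoded Transmission of Nearly Uniform Bits over a
Binary Symmetric Channel, Beyond the Linear Programming Converse}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
Consider sending $n$ bits over $n$ uses of a binary symmetric channel with fixed
crossover probability $\epsilon\in(0,\frac12)$, under expected Hamming
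distortion. For uniform bits, the linear programming (LP) relaxation of Jose and
Kulkarni certifies that uncoded transmission is optimal at every blocklength. We
ask how long this lasts when the bits are i.i.d.\ with a small bias $b$. The LP
certificate is shown to last up to a blocklength of order $1/b$ and no further.
Uncoded transmission nevertheless remains exactly optimal for all $n\le c/b^2$.
For all $n\ge Cb^{-2}\ln(1/b)$, coding attains a constant fraction of the
largest possible gain. The constants depend on $\epsilon$. Thus the first
blocklength at which coding helps is determined up to a logarithmic factor, and
it is roughly the square of the first blocklength at which non-signaling
assistance helps. The converse applies to every source whose log-probability has
a sufficiently small sum of squared coordinate oscillations. It rests on a
dimension-free rigidity theorem: if, for a uniform source, the number of
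reproduction errors of a code equals the number of channel errors with high
probability, then its encoder and decoder agree with an isometry of the cube and
its inverse at most points.
\end{abstract}

\begin{IEEEkeywords}
Converses, joint source-channel coding, finite blocklength regime, uncoded
transmission, linear programming relaxation, non-signaling codes.
\end{IEEEkeywords}

\section{Introduction}
The transmission of $n$ bits over $n$ uses of a binary symmetric channel (BSC)
is described by the optimization problem
\[
\SC\qquad \min_{f,g}\ \frac1n\,\Ebb[d(S,\Shat)]
\qquad\mbox{s.t.}\quad X=f(S),\quad \Shat=g(Y).
\]
All four random variables lie in $\Hbb=\{-1,1\}^n$, and $d$ is the Hamming
distance. The source $S$ has distribution $P_S$. The output $Y$ is obtained by
flipping the coordinates of $X$ independently with probability
$\epsilon\in(0,\frac12)$. \emph{Uncoded transmission}, in which $f$ and $g$ are
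the identity, has cost $\epsilon$.

A uniform source is matched to this channel in the sense of Gastpar, Rimoldi and
Vetterli \cite{grv}, and then $\OPT(\SC)=\epsilon$ for all $n$. Jose and
Kulkarni \cite{jk} introduced a linear programming (LP) relaxation of joint
source-channel coding and showed that in this case it too has value $\epsilon$
for all $n$. Their relaxation optimizes over non-signaling codes, which Matthews
\cite{matthews} had used for channel coding. For a biased source they obtain a
dual bound in the form of a supremum over concave functions
\cite[Sec.~VII]{jk}, which they do not evaluate.

Any nonzero bias destroys the matching, and sufficiently long codes then beat
$\epsilon$. This paper asks how robust the exactness found in \cite{jk} is.
\emph{For a slightly biased source, up to what blocklength does the LP certify
that coding is useless, and up to what blocklength is coding really useless?}

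The closest earlier work is that of Kostina and Verd\'u \cite{kv}. They found
that for some unmatched pairs, symbol-by-symbol transmission is the best
\emph{known} strategy at short blocklengths. That comparison leaves open whether
a better code exists. Kochman, Ordentlich and Polyanskiy \cite{kop} showed that
for uniform bits with bandwidth expansion, the expected distortion exceeds its
limit by $\Omega(n^{-1/2})$; their bound does not identify an optimal code.
Dhingra and Kulkarni \cite{dk} recently showed, under a matching condition, that
if coding helps at no blocklength then non-signaling assistance helps at none.
We will see that for unmatched pairs this implication can fail at a given
blocklength.

\subsection{Main Results}
Put $\rho=1-2\epsilon$ and $L=(1-\epsilon)/\epsilon$. A \emph{binary memoryless
source (BMS) with bias $b$} has i.i.d.\ coordinates of mean $b$. For
$0<b\le\frac12$ we show the following, where $c,C>0$ depend only on $\epsilon$.
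\begin{enumerate}
\item $\OPT(\LP)=\epsilon$ for $n\le \ln L/(2\artanh b)$, and
$\OPT(\LP)<\epsilon$ for $n\ge \ln L/(2\artanh(\rho b))$.
\item $\OPT(\SC)=\epsilon$ for $n\le c/b^2$. In this range the optimal code is
unique up to an isometry of $\Hbb$.
\item $\epsilon-\OPT(\SC)$ is of order $b^2$ for $n\ge Cb^{-2}\ln(1/b)$.
\end{enumerate}
The second statement is our main result. Since the redundancy of the block is of
order $nb^2$, it says that a block with less than a certain constant amount of
redundancy cannot be coded with any profit, however long the block is. It holds
for sources with memory as well, provided that $\ln P_S$ has a small sum of
squared coordinate oscillations (Theorem~\ref{thm:main}). By the first
statement, no feasible point of the dual of the LP can prove it beyond
blocklengths of order $1/b$.

A factor $\ln(1/b)$ separates the second and third statements, and we do not
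close this gap. The constant $c$ given by our proof is very small. In the other
natural regime, where $b$ is fixed and $\epsilon\to0$, we show that the LP does
locate the onset of coding gain to first order.

\subsection{The Approach}
The proof of the converse has two parts. First, a code that does at least as
well as uncoded transmission must satisfy $d(S,\Shat)=d(X,Y)$ with high
probability. We show that this forces it to coincide with an isometry outside a
small set (Theorem~\ref{thm:rigid}). Related rigidity results are those of
Friedgut, Kalai and Naor \cite{fkn} for a single Boolean function, and of
Aaronson and Nguyen \cite{an} for maps that preserve all distances on a dense
set. Here all $n$ coordinates must be controlled at once, with no loss in $n$,
and the encoder need not be injective.

Second, we show that altering an isometry on a small set always loses
(Proposition~\ref{prop:local}). This is delicate because $P_S$ can be very far
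from uniform on small sets, so a code could hope to sacrifice rare words for
likely ones.

Both parts use a lemma that shrinks a decoding set while roughly preserving its
probability under every channel input. Its method, a perturbation along a
martingale, comes from work on Talagrand's convolution conjecture by Eldan and
Lee \cite{el}, Chen \cite{chen}, and Lu, Guo and Fang \cite{lgf}. It is closest
to the coordinate-by-coordinate argument of Shaposhnikov \cite{shap}, and it
uses a sequential coupling in the manner of Marton \cite{marton}. We claim no
novelty for this method, and we prove the version that we need.

\subsection{Outline}
Section~\ref{sec:prelim} contains preliminaries, and Section~\ref{sec:lp} treats
the LP. Section~\ref{sec:rigid} proves the rigidity theorem and
Section~\ref{sec:main} the converse. Section~\ref{sec:bms} specializes to a BMS
and constructs codes. Section~\ref{sec:concl} concludes. Two lemmas are proved
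in the appendices.

\section{Preliminaries}\label{sec:prelim}
\subsection{Notation}
We assume $P_S>0$. Let $w_k=\epsilon^k(1-\epsilon)^{n-k}$, so that
$w_k=Lw_{k+1}$. The channel law is the symmetric kernel $K(x,y)=w_{d(x,y)}$, and
$Th(x)=\sum_yK(x,y)h(y)$. The uniform distribution on $\Hbb$ is $U$, and $U(h)$
is the mean of a function $h$ under $U$. The indicator of a set $B$ is $\Ibb_B$.
The word $s$ with coordinate $i$ flipped is $s^i$. An \emph{isometry} is a
permutation of the coordinates combined with sign changes. We measure the
departure of the source from uniformity by
\[
V=\sum_{i=1}^n\delta_i^2,\qquad
\delta_i=\max_s\left|\ln\frac{P_S(s)}{P_S(s^i)}\right| .
\]
The positive constants $c,C$, and those implicit in $O(\cdot)$, depend only on
$\epsilon$ and may change from line to line.

For a code $(f,g)$ define
\[
\ell(s,y)=d(s,g(y))-d(f(s),y),\qquad M(s,y)=K(f(s),y),\qquad M'(s,y)=K(s,g(y)).
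\]
Then $M/M'=L^{\ell}$ and $\Ebb[d(S,\Shat)]=n\epsilon+\Ebb[\ell(S,Y)]$. Both
$\Pbf=2^{-n}M$ and $\Pbf'=2^{-n}M'$ are distributions of a pair $(S,Y)$. Under
$\Pbf$ the word $S$ is uniform, and under $\Pbf'$ the word $Y$ is uniform.
Randomized codes are mixtures of deterministic codes and need no separate
treatment.

\subsection{The LP relaxation and its dual}
The relaxation LP of \cite{jk} minimizes
$\frac1n\sum d(s,\shat)P_S(s)K(x,y)W(s,x,y,\shat)$ over $W\ge0$ and conditional
distributions $Q_{X|S},Q_{\Shat|Y}$ such that
\[
\sum_{\shat}W(s,x,y,\shat)\equiv Q_{X|S}(x|s),\qquad
\sum_xW(s,x,y,\shat)\equiv Q_{\Shat|Y}(\shat|y).
\]
The further constraint $Q_{X|S}+Q_{\Shat|Y}-W\le1$ of \cite{jk} then holds
automatically, because $W(s,\cdot,y,\cdot)$ is a probability distribution with
these marginals. By weak duality, if
\begin{equation}\label{eq:dualcon}
\lambda^a(s,\shat,y)+\lambda^b(x,s,y)\le d(s,\shat)P_S(s)K(x,y)
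\quad\mbox{for all }s,x,y,\shat,
\end{equation}
then
\begin{equation}\label{eq:dual}
n\,\OPT(\SC)\ge n\,\OPT(\LP)\ge
\sum_s\min_x\sum_y\lambda^b(x,s,y)+\sum_y\min_{\shat}\sum_s\lambda^a(s,\shat,y).
\end{equation}

\subsection{Two standard inequalities}
Two-function hypercontractivity \cite[Chs.~9--10]{od} gives, for all
$A,B\subseteq\Hbb$,
\begin{equation}\label{eq:hyper}
U(\Ibb_A\,T\Ibb_B)\le\big(U(A)U(B)\big)^{1/(1+\rho)}.
\end{equation}
The bounded differences inequality \cite{mcd} says that if
$|\psi(s)-\psi(s^i)|\le\delta_i$ for all $s,i$, then for all real $r$,
\begin{equation}\label{eq:mcd}
U\big(e^{r(\psi-U(\psi))}\big)\le \exp\Big(\frac{r^2}{8}\sum_i\delta_i^2\Big).
\end{equation}

\section{Tightness of the LP Relaxation for Nonuniform Sources}\label{sec:lp}
The certificate for the uniform source survives a perturbation because distances
are integers. The following theorem shows how much room this leaves. Let
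$P^\circ=TP_S$ be the output distribution under uncoded transmission.

\begin{theorem}\label{thm:lp}
Consider problem SC with any source $P_S$.
\begin{enumerate}
\item If $\max P_S\le L\min P_S$, then $\OPT(\LP)=\OPT(\SC)=\epsilon$.
\item If $\max P^\circ\ge L\min P^\circ$, then $\OPT(\LP)<\epsilon$.
\end{enumerate}
\end{theorem}
\begin{IEEEproof}
1) Summing a geometric series shows that $j\ge\omega(1-L^{-j})/(L-1)$ for every
integer $j$ and every $\omega\in[1,L]$. Take $j=d(s,\shat)-d(x,y)$ and
$\omega=\max P_S/P_S(s)$, and multiply by $P_S(s)K(x,y)$. Since
$K(x,y)L^{-j}=K(s,\shat)$, we obtain \eqref{eq:dualcon} with
\[
\lambda^a\equiv-aK(s,\shat),\qquad
\lambda^b\equiv K(x,y)\big(P_S(s)d(x,y)+a\big),\qquad a=\frac{\max P_S}{L-1}.
\]
The right side of \eqref{eq:dual} is $n\epsilon+2^na-2^na=n\epsilon$, which
uncoded transmission attains.

2) Let $u$ maximize and $v$ minimize $P^\circ$. List the $2^n$ words of $\Hbb$,
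and replace $v$ by a second copy of $u$. For each $(s,y)$, sort this list by
distance from $s$, sort the inputs $x\in\Hbb$ by distance from $y$, and pair the
two in order. Let $W(s,\cdot,y,\cdot)$ give mass $2^{-n}$ to each pair. Its
marginals do not depend on $(s,y)$, so $W$ is feasible.

Fix $s$ and $k<n$. Let $N_k$ be the size of a Hamming ball of radius $k$, and
let $F_k$ be the probability of at most $k$ channel errors. The list has
$N=N_k+\Ibb\{d(s,u)\le k\}-\Ibb\{d(s,v)\le k\}$ entries within distance $k$ of
$s$. Under $P_SKW$, the probability that $d(S,\Shat)\le k$ given $S=s$ is the
sum of the $N$ largest entries of a column of $K$. This is at least
\[
F_k+w_{k+1}\Ibb\{d(s,u)\le k\}-w_k\Ibb\{d(s,v)\le k\}.
\]
Sum over $k<n$ using $\sum_{k=j}^{n-1}w_{k+1}=(w_j-w_n)/(L-1)$, and average over
$s$. This gives
\[
n\epsilon-n\,\OPT(\LP)\ge
\frac{(P^\circ(u)-w_n)-L(P^\circ(v)-w_n)}{L-1}\ge w_n>0 .
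\]
\end{IEEEproof}

The feasible point in part 2) pairs inputs with reproductions afresh for each
$(s,y)$. A code cannot do this, and the next two sections exploit the
difference.

\section{Codes that Nearly Preserve Distances}\label{sec:rigid}
We begin with the shrinking lemma, which is proved in
Appendix~\ref{app:shrink}. Let $C_0=e^{8/\epsilon}$.

\begin{lemma}\label{lem:shrink}
Let $B\subseteq\Hbb$ and $U(B)\le e^{-k}\le\frac12$. There is a function
$t:\Hbb\to[0,1]$ such that $U(t)\le e^{-\sqrt k/8}U(B)$ and, for every $x$,
\[
Tt(x)\ge \frac{(T\Ibb_B(x))^2}{C_0},\qquad
1-Tt(x)\le\sqrt{C_0\,(1-T\Ibb_B(x))}.
\]
\end{lemma}

\begin{theorem}[Rigidity]\label{thm:rigid}
Let $f,g:\Hbb\to\Hbb$ be arbitrary and let $\eta=\Pbf(\ell\ne0)$. There is an
isometry $\tau$ such that
\[
U(f\ne\tau^{-1})+U(g\ne\tau)\le C\eta^{1/4},
\]
where $C$ depends only on $\epsilon$.
\end{theorem}
\begin{IEEEproof}
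Put $\gamma=\sqrt\eta$. By enlarging $C$, we may assume that $\gamma$ is below a
small constant depending on $\epsilon$. Let $\Omega=\{\ell=0\}$. Since $M=M'$ on
$\Omega$, we have $\Pbf'(\Omega^c)=\eta$, and $\Pbf,\Pbf'$ are within total
variation distance $\eta$. The hypothesis is therefore symmetric under
exchanging $(s,f,\Pbf)$ with $(y,g,\Pbf')$.

Call $s$ \emph{good} if $\sum_{y:(s,y)\notin\Omega}(M+M')(s,y)\le\gamma$, and
define good $y$ symmetrically. By Markov's inequality, the bad words on each
side have $U$-measure at most $2\gamma$.

\emph{Step 1: Edges between good words map to edges.}
Let $s$ and $s^i$ be good, let $x=f(s)$, and let $Y\sim K(x,\cdot)$. On $\Omega$
we have $M(s,y)=M'(s,y)\le LM'(s^i,y)$. Hence both $(s,Y)$ and $(s^i,Y)$ lie in
$\Omega$ with probability at least $1-(1+L)\gamma>\frac78$. Let $D$ be the set
of coordinates in which $f(s^i)$ differs from $x$. Whenever both pairs lie in
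$\Omega$,
\[
\sum_{j\in D}x_jY_j=d(f(s^i),Y)-d(x,Y)=d(s^i,g(Y))-d(s,g(Y))=s_ig_i(Y)\in\{-1,1\}.
\]
So $D\neq\emptyset$. The terms $x_jY_j$ are independent signs of positive mean.
If $|D|\ge2$, then with probability at least $\frac14\cdot\frac12$ the first two
terms equal $1$ and the rest have a nonnegative sum. This is a contradiction.
Thus $D=\{j\}$ for some $j$, and with $\xi=s_if_j(s)$,
\begin{equation}\label{eq:label}
g_i(y)=\xi y_j\quad\mbox{whenever }(s,y),(s^i,y)\in\Omega .
\end{equation}
Call $(i,j,\xi)$ a \emph{label} of $s$, and let $\Lambda(s)$ be the set of
labels of $s$. It has one triple with first entry $i$ if $s,s^i$ are good, and
none otherwise.

Symmetrically, if $y,y^j$ are good then $g(y^j)=g(y)^i$ for some $i$, and we put
$(i,j,y_jg_i(y))$ in $\Lambda'(y)$. This set has at most one triple with a given
second entry.

\emph{Step 2: Labels cross the channel.}
Let $(i,j,\xi)\in\Lambda(s)$, and let $E$ be the set of good $y$ with
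$g_i(y)=\xi y_j$. By Step 1,
$\Pbf(Y\notin E\mid s)\le(1+L)\gamma+\Pbf(Y\mbox{ bad}\mid s)$. Given $s$, the
law of $Y^j$ is at most $L$ times that of $Y$. If $Y$ and $Y^j$ both lie in $E$,
then $g(Y)$ and $g(Y^j)$ differ in exactly one coordinate, which must be $i$. In
that case $(i,j,\xi)\in\Lambda'(Y)$. Hence
\begin{equation}\label{eq:cross}
\Pbf\big((i,j,\xi)\notin\Lambda'(Y)\mid s\big)\le
r(s):=(1+L)\big[(1+L)\gamma+\Pbf(Y\mbox{ bad}\mid s)\big],
\end{equation}
and $U(r)=O(\gamma)$. The bound does not depend on the label, so it applies to a
label chosen as a function of $s$. The symmetric statement holds under $\Pbf'$.

\emph{Step 3: A function known at both ends is nearly constant.}
Suppose that $\Pbf(\phi(S)\ne\phi'(Y))\le\alpha$ for two maps $\phi,\phi'$ on
$\Hbb$. We claim that they both take one common value outside sets of
$U$-measure $O(\sqrt\alpha+\eta)$.

Let $1-\beta$ be the measure of the largest level set of $\phi'$. There is a set
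$J$ of values such that $B=\{\phi'\in J\}$ has $\beta/4\le U(B)\le\frac12$.
Indeed, if $\beta\le\frac12$, take the complement of the largest level set.
Otherwise, add level sets in decreasing order of size until their measure
reaches $\frac14$.

Let $A=\{\phi\in J\}$, so that $U(A)\ge U(B)-\eta-\alpha$. Take $t$ from
Lemma~\ref{lem:shrink} with $k=\ln2$, so that $U(t)\le0.91\,U(B)$. The last
inequality of the lemma and Jensen's inequality give
\[
0.91\,U(B)+\eta\ \ge\ \Ebb_{\Pbf}[t(Y)]\ \ge\
\Ebb_{\Pbf}\big[\Ibb_A(S)\,Tt(f(S))\big]\ \ge\ U(A)-\sqrt{C_0\alpha}.
\]
Thus $\beta=O(\sqrt\alpha+\eta)$. The map $\phi$ differs from the most frequent
value of $\phi'$ on a set of measure at most $\beta+\eta+\alpha$, which proves
the claim.

\emph{Step 4: The labels define an isometry.}
Let $\Lambda_0$ consist of the triples that belong to $\Lambda(s)$ for more than
half of all $s$. Fix an order on triples. Let $\phi(s)$ be the first element of
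$\Lambda(s)\setminus\Lambda_0$, or a symbol $*$ if this set is empty. Define
$\phi'(y)$ from $\Lambda'(y)\setminus\Lambda_0$ in the same way.

If $\phi(s)\ne\phi'(y)$, then either $\phi(s)$ is a triple outside
$\Lambda'(y)$, or $\phi'(y)$ is a triple outside $\Lambda(s)$. By Step 2 this
has probability $O(\gamma)$. By Step 3, $\phi$ and $\phi'$ take a common value
outside sets of measure $O(\sqrt\gamma)<\frac12$. This value cannot be a triple,
since such a triple would lie in $\Lambda_0$. Therefore
\begin{equation}\label{eq:sub}
U\big(\Lambda(s)\not\subseteq\Lambda_0\big)
+U\big(\Lambda'(y)\not\subseteq\Lambda_0\big)=O(\sqrt\gamma).
\end{equation}
Fix $i$. By definition, $\Lambda_0$ has at most one triple with first entry $i$.
The words $s$ and $s^i$ are both good for a fraction at least $1-4\gamma$ of all
$s$. So \eqref{eq:sub} shows that there is such a triple $(i,j_i,\xi_i)$, and
that it lies in $\Lambda(S)$ with probability $1-O(\sqrt\gamma)$. By
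\eqref{eq:cross}, it lies in $\Lambda'(Y)$ with probability above $\frac12$. Any
two of these triples thus lie in a common $\Lambda'(y)$, so the $j_i$ are
distinct. Define the isometry $\tau$ by $\tau_i(y)=\xi_iy_{j_i}$.

\emph{Step 5: The code agrees with the isometry.}
For each $y$ let $i(y)$ be a coordinate in which $g(y)$ and $\tau(y)$ differ,
with $i(y)=1$ if there is none. Under $\Pbf'$ and given $Y=y$, the law of
$S^{i(y)}$ is at most $L$ times that of $S$. So with probability
$1-O(\sqrt\gamma)$, the words $S$ and $S^{i(Y)}$ are good, both form a pair in
$\Omega$ with $Y$, and $\Lambda(S)\subseteq\Lambda_0$. On this event
\eqref{eq:label} shows that $g(Y)$ and $\tau(Y)$ agree in coordinate $i(Y)$, and
hence that they are equal. Since $Y$ is uniform under $\Pbf'$, we get
$U(g\ne\tau)=O(\sqrt\gamma)$. The symmetric argument gives
$U(f\ne\tau^{-1})=O(\sqrt\gamma)$.
\end{IEEEproof}

\section{A Converse Beyond the LP Relaxation}\label{sec:main}
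We now rule out gains on the exceptional sets left by Theorem~\ref{thm:rigid}.
On a set of measure $e^{-k}$, the source can change probabilities by a factor
that is exponential in $\sqrt{Vk}$. Lemma~\ref{lem:shrink} will show that
relocating words to such a set wastes a factor that is exponential in $\sqrt k$.
The waste dominates when $V$ is small. The next lemma, proved in
Appendix~\ref{app:measure}, makes the first estimate precise.

\begin{lemma}\label{lem:measure}
Let $0<a\le1$, $V\le a^2/4$ and $k\ge1$. Put $\nu=e^{-k}$ and
$\Gamma=e^{a\sqrt k}$. Then for $S\sim P_S$,
\[
\Ebb[h(S)]\ge\Gamma^{-1}\big(U(h)-\nu^3\big)\ \mbox{ if }0\le h\le1,\qquad
\Ebb[\ln(1+h(S))]\le\Gamma\,U(h)+\nu^3\ \mbox{ if }h\ge0.
\]
\end{lemma}

\begin{proposition}[Small alterations lose]\label{prop:local}
There are $V_0,\nu_0>0$, depending only on $\epsilon$, with the following
property. Let $A=\{s:f(s)\ne s\}$, $B=\{y:g(y)\ne y\}$ and $\nu=U(A)+U(B)$. If
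$V\le V_0$ and $0<\nu\le\nu_0$, then $\Ebb[d(S,\Shat)]>n\epsilon$.
\end{proposition}
\begin{IEEEproof}
Put $p_0=\rho^2/(16C_0)$, $a=p_0/24$ and $V_0=\frac14\min\{a^2,\ln^2L\}$. Write
$\nu=e^{-k}$, where we may assume $k\ge1$, and let $\Gamma=e^{a\sqrt k}$. Let
$h_1=\Ibb_A\,T\Ibb_B$. By \eqref{eq:hyper},
$U(h_1)\le\nu^{2/(1+\rho)}\le\nu^{1+\epsilon}$. We bound the contributions of
three classes of source words to $\Ebb[\ell]$.

\emph{Case 1: $s\notin A$.} Let $Y^\circ$ be the output when $S$ is sent
uncoded, and let $D(y)=\{i:g_i(y)\ne y_i\}$. These words contribute
$\Ebb[\Ibb\{S\notin A\}\ell^\circ]$, where
$\ell^\circ=\sum_{i\in D(Y^\circ)}S_iY_i^\circ$. Note that $\ell^\circ=0$ when
$Y^\circ\notin B$.

Condition on $Y^\circ=y\in B$. Given all other coordinates of $S$, the odds of
$S_i=y_i$ are at least $Le^{-\delta_i}\ge\sqrt L$. By averaging, the same holds
given any subset of them. With $\rho_1=(\sqrt L-1)/(\sqrt L+1)$, it follows that
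\[
\Ebb[\ell^\circ\mid y]\ge\rho_1|D(y)|,\qquad \Ebb[L^{-\ell^\circ/2}\mid y]\le1 .
\]
The second inequality bounds the conditional mean of the negative part of
$\ell^\circ$ by $2/\ln L$. Since $|\ell^\circ|\le|D(y)|$, we get
\[
\Ebb[\Ibb\{S\notin A\}\ell^\circ\mid y]\ge
\max\Big\{|D(y)|\big(\rho_1-\Pbb[S\in A\mid y]\big),\,-\frac2{\ln L}\Big\}
\ge\frac{\rho_1}2-C\,\Pbb[S\in A\mid y].
\]
For the last step, use the first term if $\Pbb[S\in A\mid y]\le\rho_1/2$ and the
second term otherwise. Now average over $y\in B$ and use $h_1\le2\ln(1+h_1)$.
The words outside $A$ contribute at least
\begin{equation}\label{eq:case1}
\tfrac{\rho_1}{2}\,\Ebb[T\Ibb_B(S)]-C\,\Ebb[\ln(1+h_1(S))].
\end{equation}

For $s\in A$ write $x=f(s)$, $j=d(s,x)\ge1$, $q=T\Ibb_B(x)$, and
\[
\Delta(s)=\ln L\cdot\Ebb[\ell\mid S=s]=\sum_yM(s,y)\ln\frac{M(s,y)}{M'(s,y)} .
\]
For a function $u\ge0$ on $\Hbb$ let $m_u(s)=\sum_yu(y)M'(s,y)$, so that
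$U(m_u)=U(u)$. We write $m_B$ when $u=\Ibb_B$ and $m_1$ when $u\equiv1$.

\emph{Case 2: $s\in A$ and $q\le\rho/4$.} For $y\notin B$, $\ell(s,y)$ equals
$d(s,y)-d(x,y)$. This difference is at most $j$ in absolute value and has mean
$\rho j$ under $K(x,\cdot)$. So the terms $y\notin B$ of $\Delta(s)$ sum to at
least $j(\rho-q)\ln L$. If $B\ne\emptyset$, the log-sum inequality shows that
the terms $y\in B$ sum to at least
\[
-q\ln\frac{m_B}{q}\ \ge\ -qj\ln L-2q\ln\Big(1+\sqrt{L^{-j}m_B/q}\Big)
\ \ge\ -qj\ln L-2\ln\Big(1+\sqrt{qL^{-j}m_B}\Big).
\]
Here we used $q\ln(1+z)\le\ln(1+qz)$. Moreover $qL^{-j}\le T\Ibb_B(s)$, because
$K(x,y)\le L^jK(s,y)$. Hence, with $h_2=\sqrt{h_1m_B}$,
\begin{equation}\label{eq:case2}
\Delta(s)\ge\tfrac\rho2\ln L-2\ln(1+h_2(s)).
\end{equation}
By the Cauchy--Schwarz inequality, $U(h_2)\le\nu^{1+\epsilon/2}$.

\emph{Case 3: $s\in A$ and $q>\rho/4$.} Take $t$ from Lemma~\ref{lem:shrink} for
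$B$ and $k$. Then $p:=Tt(x)\ge p_0$. Split each term of $\Delta(s)$ with weights
$t(y)$ and $1-t(y)$, and apply the log-sum inequality to each part. Since
$m_t\le m_1$ and $m_{1-t}\le m_1$,
\[
\Delta(s)\ge p\ln\frac p{m_t}+(1-p)\ln\frac{1-p}{m_1}
\ge-\ln\big(2\,m_t^{p_0}m_1^{1-p_0}\big).
\]
Hence, with $h_3=2e\,\Ibb_A\,m_t^{p_0}m_1^{1-p_0}$,
\begin{equation}\label{eq:case3}
\Delta(s)\ge1-\ln(1+h_3(s)).
\end{equation}
As $g$ is the identity outside $B$, we have $m_1\le1+m_B$, and so
$U(\Ibb_Am_1)\le\nu$. H\"older's inequality now gives
$U(h_3)\le2e\,U(t)^{p_0}\nu^{1-p_0}\le2e\,\nu\,\Gamma^{-3}$.

Combining \eqref{eq:case1}--\eqref{eq:case3}, and then applying
Lemma~\ref{lem:measure} with $U(T\Ibb_B)=U(B)$, we obtain
\begin{align*}
\Ebb[\ell]&\ge c\,\Ebb\big[\Ibb_A(S)+T\Ibb_B(S)\big]
-C\sum_{i=1}^3\Ebb[\ln(1+h_i(S))]\\
&\ge\frac\nu\Gamma\Big[c(1-2\nu^2)
-C\big(\Gamma^2\nu^{\epsilon/2}+\Gamma^{-1}+\Gamma\nu^2\big)\Big].
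\end{align*}
The bracket depends only on $k$ and $\epsilon$, and it tends to $c$ as
$k\to\infty$. It is therefore positive once $\nu_0$ is small enough.
\end{IEEEproof}

\begin{theorem}[Exact optimality of uncoded transmission]\label{thm:main}
For each $\epsilon\in(0,\frac12)$ there is $c(\epsilon)>0$ such that, for every
$n$ and every source with $V\le c(\epsilon)$,
\[
\OPT(\SC)=\epsilon .
\]
For such a source, the optimal deterministic codes are exactly the pairs
$(f,g)=(\tau^{-1},\tau)$ with $\tau$ an isometry.
\end{theorem}
\begin{IEEEproof}
The channel commutes with isometries, so each such pair has cost $\epsilon$.
Conversely, let $(f,g)$ have cost at most $\epsilon$, so that $\Ebb[\ell]\le0$.
For any code, the joint law $P_{SY}=P_SM$ satisfies
\begin{equation}\label{eq:kl}
D(P_{SY}\|\Pbf')=D(P_S\|U)+\ln L\cdot\Ebb[\ell],\qquad
D(P_{SY}\|\Pbf)=D(P_S\|U).
\end{equation}
With $\pi=2^nP_S$, Jensen's inequality and \eqref{eq:mom} in
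Appendix~\ref{app:measure} give $D(P_S\|U)\le\ln U(\pi^2)\le V$. Two
applications of Pinsker's inequality then give
$\|\Pbf-\Pbf'\|_1\le2\sqrt{2V}$. Where $\ell\ne0$ we have
$|M-M'|\ge(1-L^{-1})M$. Hence $\Pbf(\ell\ne0)=O(\sqrt V)$.

Take $\tau$ from Theorem~\ref{thm:rigid}. The code
$(\tau\circ f,\,g\circ\tau^{-1})$ has the same cost as $(f,g)$, and it differs
from the identity on sets of total measure $\nu=O(V^{1/8})$. If $c(\epsilon)$ is
small enough, then $V\le V_0$ and $\nu\le\nu_0$.
Proposition~\ref{prop:local} now forces $\nu=0$.
\end{IEEEproof}

\begin{remark}
Independence of the source bits is not required. For example, a stationary
symmetric Markov chain with flip probability $(1-b)/2$, where $0<b\le\frac12$,
has $\delta_i\le4\artanh b$. Uncoded transmission is therefore optimal for it
when $n\le c/b^2$.
\end{remark}

\section{Transmission of a BMS over a BSC}\label{sec:bms}
\subsection{A code that beats uncoded transmission}
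We next show that the exponent $2$ in $c/b^2$ cannot be improved. The code is a
simple hybrid digital-analog scheme (see \cite{mlk} for such schemes in
general). A few source bits select a mask, and the decoder recognizes the mask
through the bias of the remaining bits.

\begin{theorem}\label{thm:code}
Consider problem SC for a BMS with bias $b\in(0,1)$. For every $n$,
$\OPT(\SC)\ge\epsilon-b^2/\ln L$. If $n\rho^2b^2\ge32\ln(2n/\epsilon)$, then
\[
\OPT(\SC)\le\epsilon-\frac{\epsilon\rho^2b^2}{128}.
\]
\end{theorem}
\begin{IEEEproof}
The lower bound follows from \eqref{eq:kl} and
$D(P_S\|U)\le n\ln(1+b^2)\le nb^2$.

For the upper bound, put $R=n\rho^2b^2/32>1$, $m=\lfloor R\rfloor$ and
$N=n-m\ge n/2$. Write the source word as $(u,v)$ with $v\in\{-1,1\}^m$. Draw
independent uniform masks $z_v\in\{-1,1\}^N$, one for each $v$. The encoder
sends the coordinatewise product $uz_v$, followed by $m$ arbitrary symbols. From
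the first $N$ outputs $y$, the decoder finds $\hat v$ maximizing
$\langle y,z_{\hat v}\rangle$, and it outputs $(yz_{\hat v},\hat v)$.

For the true mask, the inner product is a sum of $N$ independent signs of mean
$\rho b$. For any other mask, it is a sum of $N$ independent uniform signs. By
Hoeffding's inequality, each sum reaches the wrong side of $N\rho b/2$ with
probability at most $e^{-N\rho^2b^2/8}\le e^{-2R}$. So
$\Pbb[\hat v\ne v]\le2^me^{-2R}\le e^{-R}\le\epsilon/(2n)$. When $\hat v=v$, the
only errors are the channel errors in the first $N$ positions. The expected
number of errors is therefore at most
\[
N\epsilon+\epsilon/2\le n\epsilon-m\epsilon/2\le n\epsilon-R\epsilon/4 .
\]
Some choice of masks does at least as well as this average.
\end{IEEEproof}

\subsection{When to code}
Let $n_{\SC}$ and $n_{\LP}$ be the least blocklengths at which
$\OPT(\SC)<\epsilon$ and $\OPT(\LP)<\epsilon$, respectively. Clearly
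$n_{\LP}\le n_{\SC}$.

\begin{corollary}\label{cor:bms}
For a BMS with bias $b\in(0,1)$,
\begin{equation}\label{eq:nlp}
\frac{\ln L}{2\artanh b}<n_{\LP}\le
\left\lceil\frac{\ln L}{2\artanh(\rho b)}\right\rceil .
\end{equation}
There are $c,C>0$, depending only on $\epsilon$, such that for $b\le\frac12$,
\[
\frac{c}{b^2}<n_{\SC}\le\left\lceil\frac{C\ln(1/b)}{b^2}\right\rceil .
\]
Moreover, for such $b$, we have $\OPT(\LP)<\OPT(\SC)=\epsilon$ whenever
$\ln L/(2\artanh(\rho b))\le n\le c/b^2$, and
$\epsilon\rho^2b^2/128\le\epsilon-\OPT(\SC)\le b^2/\ln L$ whenever
$n\ge Cb^{-2}\ln(1/b)$.
\end{corollary}
\begin{IEEEproof}
The ratios of the largest to the smallest values of $P_S$ and $P^\circ$ are
$e^{2n\artanh b}$ and $e^{2n\artanh(\rho b)}$. For $b\le\frac12$ we have
$V=4n\artanh^2b\le5nb^2$. Since $n/\ln(2n/\epsilon)$ is increasing, the
condition of Theorem~\ref{thm:code} holds for all $n\ge Cb^{-2}\ln(1/b)$ when
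$C$ is large. Now apply Theorems~\ref{thm:lp}, \ref{thm:main} and
\ref{thm:code}.
\end{IEEEproof}

\subsection{The low noise regime}
The two blocklengths separate when $\epsilon$ is fixed and $b\to0$. They do not
separate in the opposite regime.

\begin{proposition}
For a BMS with fixed bias $b\in(0,1)$, as $\epsilon\to0$, both $n_{\LP}$ and
$n_{\SC}$ equal $(1+o(1))\ln(1/\epsilon)/(2\artanh b)$.
\end{proposition}
\begin{IEEEproof}
The lower bound is \eqref{eq:nlp}. Put $p=(1-b)/2$ and $\theta=(1+b)/(1-b)$. Fix
$a>0$ and let $n=\lceil(1+a)\ln(1/\epsilon)/\ln\theta\rceil$. Encode the
all-ones word $\mathbf 1$ as $-\mathbf 1$, and decode every output within
distance one of $-\mathbf 1$ as $\mathbf 1$. Let $f$ and $g$ be the identity
elsewhere.

The word $\mathbf 1$ has probability $(\theta p)^n$, and its expected number of
errors falls from $n\epsilon$ to at most $n^3\epsilon^2$. The $n+1$ altered
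outputs have total $P^\circ$-probability at most
$(n+1)\theta(p+\epsilon)^n$, and each costs any other word at most $n$ extra
errors. The net saving is at least
\[
np^n\big[\theta^n\epsilon(1-n^2\epsilon)-(n+1)\theta(1+\epsilon/p)^n\big].
\]
This is positive for small $\epsilon$, since $\theta^n\epsilon\ge\epsilon^{-a}$
while $n$ grows only logarithmically in $1/\epsilon$.
\end{IEEEproof}

\section{Conclusion}\label{sec:concl}
For a BMS with small bias $b$ over a fixed BSC, the LP relaxation certifies the
optimality of uncoded transmission up to a blocklength of order $1/b$. Uncoded
transmission in fact stays optimal up to order $1/b^2$ at least. The reason is
that nearly optimal codes must be close to isometries, and isometries cannot be
improved on small sets. It remains open whether $n_{\SC}$ is of order $b^{-2}$,
of order $b^{-2}\ln(1/b)$, or in between. Our proof requires
$d(S,\Shat)=d(X,Y)$ to hold with high probability, and \eqref{eq:kl} no longer
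guarantees this once $nb^2$ is large.

\appendices
\section{Proof of Lemma~\ref{lem:shrink}}\label{app:shrink}
If $B$ is empty, take $t=0$. Otherwise we may assume $U(B)=e^{-k}$, since
increasing $k$ strengthens the claim. Let $\Ebb_B$ denote expectation over a
uniform $z\in B$. Put $u_i=\Ebb_B[z_i\mid z_1,\dots,z_{i-1}]$, with $u_i=0$ on
prefixes that do not occur in $B$. By the chain rule,
$\prod_i(1+u_iz_i)=e^k$ for all $z\in B$.

Let $\alpha=1/(4\sqrt k)\le\frac12$, and define the following function of
$z_1,\dots,z_{i-1}$:
\[
\theta_i=-\alpha u_i\,\Ibb\Big\{\sum_{j<i}u_j^2<16k\Big\}.
\]
For every $z$ we have $|\theta_i|\le\frac12$ and
$\sum_i\theta_i^2\le\alpha^2(16k+1)\le2$. Given $y$, generate a word $Z$ one
coordinate at a time. Evaluate $\theta_i$ at $Z_1,\dots,Z_{i-1}$, set
$Z_i={\rm sign}(\theta_i)$ with probability $|\theta_i|$, and set $Z_i=y_i$
otherwise. Define $t(y)=\Pbb[Z\in B\mid y]$. If $y$ is random and has
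independent coordinates with means $m_i$, then
\begin{equation}\label{eq:mean}
\Ebb[Z_i\mid Z_1,\dots,Z_{i-1}]=(1-|\theta_i|)m_i+\theta_i .
\end{equation}

First let $y$ be uniform. By \eqref{eq:mean},
$U(t)=U(B)\,\Ebb_B[\Pi]$, where $\Pi=\prod_i(1+\theta_iz_i)$. If $z\in B$ has
$\sum_iu_i^2<16k$, then $\theta_i=-\alpha u_i$ for all $i$. The inequality
$1-\alpha v\le(1+v)^{-\alpha}$, valid for $v>-1$, then gives
$\Pi\le e^{-\alpha k}=e^{-\sqrt k/4}$.

All other $z\in B$ have $-\sum_i\theta_iu_i\ge16\alpha k=4\sqrt k$. Under
$\Ebb_B$, the conditional mean of $1+\theta_iz_i$ given the past is
$1+\theta_iu_i\le e^{\theta_iu_i}$. So
$\Ebb_B[\Pi\,e^{-\sum_i\theta_iu_i}]\le1$, and these $z$ contribute at most
$e^{-4\sqrt k}$. Thus
\[
\Ebb_B[\Pi]\le e^{-\sqrt k/4}+e^{-4\sqrt k}\le e^{-\sqrt k/8},
\]
where the last step uses $\sqrt k>0.8$ and $e^{-0.1}+e^{-3.1}<1$.

Now let $y\sim K(x,\cdot)$, and let $R$ be the law of $Z$, so that $Tt(x)=R(B)$.
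Given the past, the means of coordinate $i$ under $K(x,\cdot)$ and under $R$ are
$\rho x_i$ and $(1-|\theta_i|)\rho x_i+\theta_i$. They differ by at most
$2|\theta_i|$, and both are at most $1-\epsilon$ in absolute value. Two laws
$P,P'$ on $\{-1,1\}$ with means $m,m'$ satisfy
$\sum P^2/P'=1+(m-m')^2/(1-m'^2)$. For our two conditional laws, taken in either
order, this is at most $e^{4\theta_i^2/\epsilon}$. Divide the $i$th factor by
this bound, sum over $z_n,\dots,z_1$ in turn, and use $\sum_i\theta_i^2\le2$.
This gives
\[
\sum_z\frac{K(x,z)^2}{R(z)}\le C_0,\qquad \sum_z\frac{R(z)^2}{K(x,z)}\le C_0 .
\]
The Cauchy--Schwarz inequality, applied on $B$ with the first bound and on $B^c$
with the second, gives the two remaining claims. \hfill$\blacksquare$

\section{Proof of Lemma~\ref{lem:measure}}\label{app:measure}
Let $\pi=2^nP_S$ and $\psi=\ln\pi$. Since $U(\pi)=1$, Jensen's inequality and
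\eqref{eq:mcd} with $r=1$ give $-V/8\le U(\psi)\le0$. So for every source and
every real $r$,
\begin{equation}\label{eq:mom}
U(\pi^r)\le e^{(r^2+|r|)V/8}.
\end{equation}
Take $r=4\sqrt k/a\ge4$, so that $\Gamma^{-r}=\nu^4$. Both $U(\pi^{-r})$ and
$U(\pi^{r+1})$ are at most $e^{r^2V/4}\le1/\nu$. By Markov's inequality,
$U(\pi<\Gamma^{-1})\le\nu^3$, which gives the first claim.

For the second claim, we show that
\[
\pi\ln(1+h)\le\Gamma h+\pi(\pi/\Gamma)^r .
\]
This is clear if $\pi\le\Gamma$. If $\pi>\Gamma$, then $\ln z\le z-1$ gives
\[
\ln(1+h)\le\ln\frac\pi\Gamma+\frac{(1+h)\Gamma}\pi-1
\le\Big(\frac\pi\Gamma\Big)^r+\frac{h\Gamma}\pi .
\]
Averaging under $U$ completes the proof. \hfill$\blacksquare$

\end{document}
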